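\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rU}{\mathrm{U}}

\begin{document}
\title[Volumes for the numerical radius and the spectral norm]
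{On the volumes of the unit balls of the numerical radius and of the
spectral norm of $2\times m\times n$ tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15A60, 15A69, 46B06, 52A38, 60B20}
\keywords{Numerical radius, spectral norm of 3-tensors, volume,
isotropic constant, hyperdeterminant, random matrices.}

\begin{abstract}
We find product formulas, valid in all dimensions, for the volume of the
unit ball of the numerical radius and for the volume of the unit ball of
the spectral norm of real $2\times m\times n$ tensors. For the second ball
we also find the covariance, and hence the isotropic constant. As an
application we show that the ratio of the operator norm to the numerical
radius, which can be any number in $[1,2]$, is close to
$\sqrt2(1+\sqrt3)/3^{3/4}\approx1.695$ on almost all of the first ball
when the dimension is large.
\end{abstract}
\maketitle

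\section{Introduction}\label{sec:intro}
For a matrix $C$ let $\|C\|$ and $\|C\|_F$ be its operator and Frobenius
norms. The numerical radius of $C\in\C^{n\times n}$ is
$r(C)=\max\{|x^*Cx|:\,\|x\|=1\}$. We view a tensor
$\cT\in\R^2\otimes\R^m\otimes\R^n$ as a pair $F_1,F_2\in\R^{m\times n}$.
Its spectral and Frobenius norms are given by
\[
\|\cT\|_\sigma=\max_{\theta\in\R}\|\cos\theta\,F_1+\sin\theta\,F_2\|,
\qquad \|\cT\|_F^2=\|F_1\|_F^2+\|F_2\|_F^2 .
\]
Set
\[
\cR_n=\{C\in\C^{n\times n}:\,r(C)\le1\},\qquad
\cB_{m,n}=\{\cT\in\R^2\otimes\R^m\otimes\R^n:\,\|\cT\|_\sigma\le1\}.
\]

Friedland and Li \cite{FL23} show that $\cB_{m,n}$ is a linear section of
$\cR_{m+n}$. Using the characterization of $\cR_n$ that goes back to Ando
\cite{And73}, they conclude that both norms can be computed by
semidefinite programming, just as the operator norm can. The operator norm
has another classical property: the volume of its unit ball is known
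exactly \cite{Hua63},
\begin{equation}\label{hua}
\vol\{C\in\C^{n\times n}:\,\|C\|\le1\}
=\pi^{n^2}\prod_{k=0}^{n-1}\frac{k!}{(n+k)!}.
\end{equation}
We ask whether $\cR_n$ and $\cB_{m,n}$ share this property too. The usual
route to \eqref{hua}, through singular values, is not available for them.

The answer is positive. We prove that
\begin{equation}\label{volR}
\vol\cR_n=\pi^{n^2}\prod_{k=0}^{n-1}
\left[\frac{(n+k)!}{(2n+k)!}\sum_{j=-k}^{k}\binom{2n}{n+j}\right].
\end{equation}
Put $\gamma(k)=\prod_{j=1}^k\Gamma(j/2)$. For tensors we prove that
\begin{equation}\label{volB}
\vol\cB_{m,n}=\frac{(2\pi)^{mn}}{\sqrt\pi}\,
\frac{\gamma(m+n)\,\gamma(m+n+1)\,\gamma(2m+1)\,\gamma(2n+1)}
{\gamma(m)\,\gamma(n)\,\gamma(2m+n+1)\,\gamma(m+2n+1)},
\end{equation}
and that a tensor $\cT$ distributed uniformly in $\cB_{m,n}$ satisfies
\begin{equation}\label{mom}
\E\|\cT\|_F^2=\frac{4mn(m+n)}{(2m+n+1)(m+2n+1)}.
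\end{equation}
For example, $\vol\cR_2=7\pi^4/20$ and $\vol\cB_{2,2}=16\pi^4/75$.
The proof of \eqref{volR} also describes the uniform distribution on
$\cR_n$. We deduce that for $C$ with this distribution
\begin{equation}\label{ratio}
\frac{\|C\|}{r(C)}\longrightarrow\frac{\sqrt2\,(1+\sqrt3)}{3^{3/4}}
\quad\text{in probability as }n\to\infty .
\end{equation}
For a matrix with independent complex Gaussian entries the limit is
$\sqrt2$ instead \cite{CGLZ14}. Section \ref{sec:appl} also contains the
asymptotics of both volumes, and the volume of the set of complex
symmetric matrices in $\cR_n$.

The closest earlier results that we know are the following. The volumes of
the unit balls of the Schatten norms were studied by Saint Raymond
\cite{SR84}, and the limiting constants in his asymptotic formulas were
found by Kabluchko-Prochno-Th\"ale \cite{KPT20}. For $3$-tensors,
Giladi-Prochno-Sch\"utt-Tomczak-Jaegermann-Werner \cite{GPSTW17} estimate
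volume ratios of projective tensor products up to constant factors.
Klep-McCullough-\v Sivic-Zalar \cite{KMSZ19} estimate the volumes of
sections of the cone of nonnegative biquadratic forms; a special case of
this cone appears in Section \ref{sec:hyp}. We are not aware of an earlier
exact formula for $\vol\cR_n$ or $\vol\cB_{m,n}$ with $m,n\ge2$, or of the
sharp constants in their asymptotics.

Both proofs use a factorization of a nonnegative matrix polynomial as a
change of variables. For $\cR_n$ this is the Fej\'er-Riesz factorization.
For $\cB_{m,n}$ it is the real factorization with $m+1$ columns of
Blekherman-Plaumann-Sinn-Vinzant \cite{BPSV19}, whose solutions were
counted by Hanselka-Sinn \cite{HS19}. The two main new steps are that the
Jacobian of the second factorization is a hyperdeterminant (Theorem
\ref{push}), and that the absolute value of this hyperdeterminant can be
averaged exactly over unitary groups (Theorem \ref{avg}).

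\section{Matrix integrals and factorizations}\label{sec:prelim}
\subsection{Wishart integrals}\label{subsec:wish}
We write $\rH_n,\rS_n,\rA_n$ for the spaces of hermitian, real symmetric
and real skew-symmetric matrices of order $n$, and $H\succ0$
($H\succeq0$) if $H$ is positive definite (semidefinite). The Lebesgue
measure on a space of matrices is taken in its independent real
coordinates. For $\rH_n$, $\rS_n$, $\rA_n$ and complex symmetric matrices
these come from the entries on and above the diagonal. A real or complex
random matrix $G$ is called \emph{Gaussian} if its density is proportional
to $e^{-\|G\|_F^2}$. The changes of variables in this subsection are
standard, see \cite[Chapters 2, 3]{Mui82} and \cite[Chapter 3]{For10}.

Let
\[
\Gamma_p(a)=\int_{W\in\rS_p,\,W\succ0}(\det W)^{a-(p+1)/2}e^{-\tr W}dW .
\]
For an integer $k\ge p$ one has
\begin{equation}\label{multigamma}
\Gamma_p(k/2)=\pi^{p(p-1)/4}\,\gamma(k)/\gamma(k-p).
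\end{equation}
The probability density proportional to the above integrand has mean
$aI_p$. Let $N\ge p$, and let $V$ consist of the first $p$ rows of a Haar
distributed matrix in $\rO(N)$. Then for measurable $f\ge0$
\begin{equation}\label{polar}
\int_{\R^{p\times N}}f(U)\,dU=\frac{\pi^{pN/2}}{\Gamma_p(N/2)}
\int_{W\succ0}\E f(W^{1/2}V)\,(\det W)^{(N-p-1)/2}\,dW .
\end{equation}
The Haar measure on $\rO(p)$ that agrees at the identity with the Lebesgue
measure on $\rA_p$ has total mass
\begin{equation}\label{volO}
\vol\rO(p)=2^p\pi^{p(p+1)/4}/\gamma(p).
\end{equation}

If $G\in\C^{p\times k}$ is Gaussian and $k\ge p$, then $H=GG^*$ has a
density proportional to $(\det H)^{k-p}e^{-\tr H}$. Write $H=LL^*$, where
$L=[l_{ij}]$ is lower triangular with a positive diagonal. Then
$dH=\prod_j2l_{jj}^{2(p-j)+1}dL$. Denote by $\Psi(H)$ the product of all
leading principal minors of $H$, so that
$\Psi(H)=\prod_jl_{jj}^{2(p+1-j)}$. Integration over $L$ gives
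\begin{align}
\int_{H\succ0}(\det H)^{k-p}e^{-\tr H}dH
&=\pi^{p(p-1)/2}\prod_{j=1}^p(k-j)!,\label{cw}\\
\int_{H\succ0}\Psi(H)(\det H)^{k-p}e^{-\tr H}dH
&=\pi^{p(p-1)/2}\prod_{j=1}^p\Gamma(k-p+2j).\label{cwpsi}
\end{align}
Under the probability density proportional to the integrand of
\eqref{cwpsi} the entries of $L$ are independent, and
\begin{equation}\label{tilt}
\E l_{jj}^2=k+p+2-2j,\qquad \E l_{ij}=0,\quad \E|l_{ij}|^2=1
\quad\text{for } i>j.
\end{equation}

\subsection{Factorizations of nonnegative matrix polynomials}
The first result that we need is the degree one case of the matrix
Fej\'er-Riesz theorem \cite{DR10}. Its relation to the numerical radius is
well known \cite{And73,ERR93}.

\begin{theorem}\label{FR}
Let $A\in\rH_n$ and $B\in\C^{n\times n}$ satisfy $A+zB+\bar zB^*\succ0$
for $|z|=1$. Then there are $G_0,G_1\in\C^{n\times n}$ such that
$G_0+zG_1$ is invertible for $|z|\le1$, and
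\[
A+zB+\bar zB^*=(G_0+zG_1)^*(G_0+zG_1)\quad\text{for }|z|=1.
\]
They are unique up to a common unitary factor on the left.
\end{theorem}

The second one is \cite[Corollary 4.7]{HS19}.

\begin{theorem}[Hanselka-Sinn]\label{HS}
Let $M(t)$ be a real symmetric $m\times m$ matrix polynomial with
$M(t)\succeq0$ for $t\in\R$, whose determinant is nonzero and square free.
Then the solutions $Q\in\R[t]^{m\times(m+1)}$ of $QQ^\top=M$, modulo
$\rO(m+1)$, are in bijection with the solutions $(q_1,q_2)\in\R[t]^2$ of
$q_1^2+q_2^2=\det M$, modulo $\rO(2)$.
\end{theorem}

If $\deg\det M=2m$, the number of these classes is $2^{m-1}$. Indeed,
$q_1+\bi q_2$ is determined up to a factor of modulus one by a choice of
one root from each of the $m$ conjugate pairs of roots of $\det M$, and a
reflection replaces a choice by the opposite one.

\section{The volume of the unit ball of $r(\cdot)$}\label{sec:r}
Let $K\in\C^{n\times n}$ have eigenvalues $\lambda_1,\dots,\lambda_n$ and
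spectral radius $\rho(K)$. Put $J(K)=0$ if $\rho(K)\ge1$, and otherwise
\[
J(K)=\prod_{i,j=1}^n(1-\lambda_i\bar\lambda_j)
=\exp\Big(-\sum_{k\ge1}\frac{|\tr K^k|^2}{k}\Big).
\]
Thus $0\le J\le1$. Let $G\in\C^{2n\times n}$ and $Y\in\C^{n\times n}$ be
independent Gaussian matrices, and set
\begin{equation}\label{model}
P=G^*G,\quad A=P+Y^*Y,\quad K=P^{-1/2}Y,\quad
\widehat C=2A^{-1/2}P^{1/2}YA^{-1/2}.
\end{equation}

\begin{lemma}\label{density}
For every measurable $f\ge0$,
\[
\int_{\cR_n}f(C)\,dC=(4\pi)^{n^2}\prod_{k=0}^{n-1}\frac{(n+k)!}{(2n+k)!}
\cdot\E\big[f(\widehat C)J(K)\big].
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of pairs $(A,B)$ that satisfy the assumption of
Theorem \ref{FR}. A pair lies in $\Omega$ if and only if $A\succ0$ and
$C=2A^{-1/2}BA^{-1/2}$ has $r(C)<1$. For a fixed $A$ we have
$dB=4^{-n^2}(\det A)^{2n}dC$. Hence
\begin{equation}\label{hom}
\int_\Omega f(C)e^{-\tr A}dA\,dB
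=4^{-n^2}\int_{A\succ0}(\det A)^{2n}e^{-\tr A}dA\int_{\cR_n}f(C)\,dC.
\end{equation}

Put $P=G_0^*G_0$ and $K=G_0^{-1}G_1$ in Theorem \ref{FR}. It follows that
\[
(P,K)\mapsto(A,B)=(P+K^*PK,\,PK)
\]
is a bijection from $\{P\succ0,\ \rho(K)<1\}$ onto $\Omega$. It is the
composition of $(P,K)\mapsto(P,PK)$, whose Jacobian is $(\det P)^{2n}$,
and $(P,B)\mapsto(P+B^*P^{-1}B,B)$. The Jacobian of the latter map is the
determinant of $X\mapsto X-K^*XK$ on $\rH_n$, which is $J(K)$. Now
substitute $Y=P^{1/2}K$, so that $dY=(\det P)^ndK$. The left-hand side of
\eqref{hom} becomes
\[
\iint f(\widehat C)J(K)(\det P)^ne^{-\tr P-\|Y\|_F^2}dP\,dY
=\pi^{n^2}\E\big[f(\widehat C)J(K)\big]
\int_{P\succ0}(\det P)^ne^{-\tr P}dP.
\]
Apply \eqref{cw} with $p=n$ and $k=2n,3n$.
\end{proof}

\begin{lemma}\label{EJ}
Let $\xi$ be a binomial random variable with parameters $2n$ and $1/2$.
Then $\E J(K)=\prod_{k=0}^{n-1}\Pr(|\xi-n|\le k)$.
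\end{lemma}

\begin{proof}
The joint density of $(P,K)$ is proportional to
$(\det P)^{2n}e^{-\tr P(I+KK^*)}$. So the density of $K$ is proportional
to $\det(I+K^*K)^{-3n}$. We find the distribution of its eigenvalues as
for the spherical ensemble \cite{Kri09}. The passage from $K$ to its upper
triangular Schur form has a Jacobian proportional to
$|\Delta|^2=\prod_{i<j}|\lambda_i-\lambda_j|^2$ \cite[Chapter 15]{For10}.
For $R=\begin{bmatrix}R_1&x\\0&\lambda\end{bmatrix}$ with $x\in\C^k$ one has
\[
\det(I+R^*R)=\det(I+R_1^*R_1)\big(1+|\lambda|^2+x^*(I+R_1R_1^*)^{-1}x\big).
\]
Therefore, for $a>k$,
\[
\int_{\C^k}\det(I+R^*R)^{-a}dx
=c_{a,k}\det(I+R_1^*R_1)^{1-a}(1+|\lambda|^2)^{k-a}.
\]
Use this with $a=2n+1+k$ for $k=n-1,\dots,1$. The density of the
eigenvalues is then proportional to $|\Delta|^2\prod_iw(\lambda_i)$, where
$w(\lambda)=(1+|\lambda|^2)^{-2n-1}$.

For $0\le k\le2n-1$ let $a_k$ and $b_k$ be the integrals of
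$|\lambda|^{2k}w(\lambda)$ over $\C$ and over the unit disk. With
$u=|\lambda|^2/(1+|\lambda|^2)$ they become the integrals of
$\pi u^k(1-u)^{2n-1-k}$ over $[0,1]$ and $[0,1/2]$. Hence
\begin{equation}\label{beta}
a_{2n-1-k}=a_k,\qquad b_k=a_k\Pr(\xi\ge k+1).
\end{equation}
As $w$ is radial, the integral of $|\Delta|^2\prod_iw(\lambda_i)$ over
$\C^n$ is $n!\prod_{k=0}^{n-1}a_k$.

The last step is the one used for the quaternion Ginibre ensemble
\cite{Gin65}. Apply Vandermonde's formula to the $2n$ points
$\lambda_i,1/\bar\lambda_i$. It shows that, up to a sign depending only on
$n$, the product $|\Delta|^2\prod_{i,j}(1-\lambda_i\bar\lambda_j)$ is the
determinant with the $n$ pairs of rows
\[
(\lambda_i^k)_{k=0}^{2n-1},\qquad(\bar\lambda_i^{2n-1-k})_{k=0}^{2n-1}.
\]
Expand it, and integrate against $\prod_iw(\lambda_i)$ over the unit
polydisk. A term survives only if each pair of rows is matched with a pair
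of columns $\{k,2n-1-k\}$. A permutation of the pairs is even, and an
exchange inside a pair is odd. So the integral is
$n!\prod_{k=0}^{n-1}(b_k-b_{2n-1-k})$, where the sign is fixed by
positivity. By \eqref{beta},
$(b_k-b_{2n-1-k})/a_k=\Pr(|\xi-n|\le n-1-k)$.
\end{proof}

\begin{theorem}\label{thmR}
Formula \eqref{volR} holds for every $n\ge1$.
\end{theorem}

\begin{proof}
Take $f=1$ in Lemma \ref{density}, and use Lemma \ref{EJ} with
$\Pr(|\xi-n|\le k)=4^{-n}\sum_{j=-k}^k\binom{2n}{n+j}$.
\end{proof}

\section{The hyperdeterminant of $2\times m\times(m+1)$ tensors}\label{sec:hyp}
\subsection{A recursion}
Let $A,B\in\C^{m\times(m+1)}$. The map $p(t)\mapsto(tA+B)p(t)$ sends
$\C^{m+1}$-valued polynomials of degree less than $m$ to $\C^m$-valued
polynomials of degree at most $m$. Both spaces have dimension $m(m+1)$.
Denote by $D(A,B)$ the absolute value of the determinant of this map in
the monomial bases, with $D=1$ for $m=0$. The determinant itself is the
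hyperdeterminant of boundary format \cite[Chapter 14]{GKZ94}. Part (c)
below follows it through one step of the staircase reduction of a pencil
\cite{VD79}.

\begin{lemma}\label{Dprop}
Let $A,B\in\C^{m\times(m+1)}$, where $m\ge1$.
\begin{enumerate}[{\rm (a)}]
\item For square matrices $h,g$ and scalars $a,b,c,d$,
\begin{align*}
D(hAg,hBg)&=|\det h|^{m+1}|\det g|^mD(A,B),\\
D(aA+bB,cA+dB)&=|ad-bc|^{m(m+1)/2}D(A,B).
\end{align*}
\item For $y\in\C^m$ and $K\in\C^{m\times m}$,
\[
D([0\ \,I_m],[y\ \,K])=|\det[y\ \,Ky\ \cdots\ K^{m-1}y]|.
\]
\item Suppose that $\rank A=m$, that $v$ is a unit vector with $Av=0$, and
that $w=Bv\ne0$. Let $A',B':\C^{m+1}/\C v\to\C^m/\C w$ be the induced
maps, written in orthonormal bases of the quotients. Then
\[
D(A,B)=\|w\|^m\det(AA^*)^{1/2}D(A',B').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first equality is immediate. For the second one view the
polynomials as binary forms. A linear substitution of determinant $\delta$
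acts on binary forms of degree $k$ with determinant $\delta^{k(k+1)/2}$,
and $m\binom{m+1}2-(m+1)\binom m2=\binom{m+1}2$.

(b) Write $p=(\alpha,q)$ with a scalar polynomial $\alpha$. The image of
$p$ is $\alpha y+(tI+K)q$. The map from $q$ to the coefficients of
$t,\dots,t^m$ in $(tI+K)q$ is unitriangular. Modulo the polynomials
$(tI+K)q$, the polynomial $t^jy$ equals the constant $(-K)^jy$.

(c) In suitable orthonormal bases, the first of which starts with $v$,
\[
A=[0\ \,A_0],\qquad A_0=\begin{bmatrix}a&*\\0&A_1\end{bmatrix},\qquad
B=[\,\|w\|e_1\ \,B_0].
\]
Then $A'=[0\ \,A_1]$, and $B'$ consists of the last $m-1$ rows of $B_0$.
Let $K=A_0^{-1}B_0$. By (a) and (b),
\[
D(A,B)=|\det A_0|^{m+1}(\|w\|/|a|)^m\,|\det[e_1\ Ke_1\ \cdots\ K^{m-1}e_1]|.
\]
The last $m-1$ rows of $K$ form the matrix $A_1^{-1}B'=[y\ \,K']$. Modulo
$e_1$, the vector $K^je_1$ is $K'^{j-1}y$ plus a combination of the
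vectors $K'^iy$ with $i<j-1$. So the last factor above equals
$D([0\ \,I],[y\ \,K'])=|\det A_1|^{-m}D(A',B')$. Finally,
$|a\det A_1|=|\det A_0|=\det(AA^*)^{1/2}$.
\end{proof}

\subsection{The hyperdeterminant as a Jacobian}
Identify $M=(M_1,M_2,M_3)\in\rS_m^3$ with
$M(x)=x_1^2M_1+x_1x_2M_2+x_2^2M_3$, and let
\[
\cP=\{M\in\rS_m^3:\,M(x)\succeq0\text{ for all }x\in\R^2\}.
\]
For $U=\begin{bmatrix}U_1\\U_2\end{bmatrix}\in\R^{2m\times N}$ put
$U(x)=x_1U_1+x_2U_2$ and
\[
\Phi(U)=(U_1U_1^\top,\ U_1U_2^\top+U_2U_1^\top,\ U_2U_2^\top)\in\cP .
\]
Thus $\Phi(U)(x)=U(x)U(x)^\top$. For $Q\in\R^{2m\times(m+1)}$ we write
$D(Q)=D(Q_1,Q_2)$.

\begin{theorem}\label{push}
For every measurable $f\ge0$,
\[
\int_{\R^{2m\times(m+1)}}f(\Phi(Q))D(Q)\,dQ=\kappa_m\int_{\cP}f(M)\,dM,
\qquad\kappa_m=\frac{\pi^{(m+1)(m+2)/4}}{2^m\,\gamma(m+1)}.
\]
\end{theorem}

\begin{proof}
Let $\cU$ be the set of $Q$ with $\rank Q(x)=m$ for all
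$x\in\C^2\setminus\{0\}$. It contains the matrix $E$ with blocks
$E_1=[I_m\ \,0]$, $E_2=[0\ \,I_m]$, and its complement is a proper
algebraic subset. By Kronecker's canonical form \cite[Chapter XII]{Gan59},
$\cU$ consists of the matrices $hEg$ with real invertible $h,g$. Here $h$
multiplies each of the two blocks. In particular, each $Q\in\cU$ has rank
$m+1$, so $\rO(m+1)$ acts freely on $\cU$ from the right. Lemma
\ref{Dprop} gives $D(E)=1$.

Consider the linear maps
\[
0\longrightarrow\rA_{m+1}\xrightarrow{\ \alpha_Q\ }\R^{2m\times(m+1)}
\xrightarrow{\ \beta_Q\ }\rS_m^3\longrightarrow0,
\]
where $\alpha_Q(S)=QS$ and $\beta_Q$ is the derivative of $\Phi$ at $Q$.
We have $\beta_Q\alpha_Q=0$, and the dimension of the middle space is the
sum of the other two. If the sequence is exact, choose a left inverse
$\tau$ of $\alpha_Q$ and put $p(Q)=|\det(\tau,\beta_Q)|$. This number does
not depend on $\tau$, since the difference of two left inverses factors
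through $\beta_Q$. We claim that for $Q\in\cU$ the sequence is exact and
\begin{equation}\label{jac}
p(Q)=8^mD(Q).
\end{equation}

First let $Q=E$. Write a tangent vector as a pair of $m\times(m+1)$ blocks
$[x_{ij}],[y_{ij}]$. We can take for $\tau$ the map that forms the
skew-symmetric matrix with the entries $x_{ij}$, $i<j$, above the
diagonal. The $(i,j)$ entries of the three components of $\beta_E$ are
\[
x_{ij}+x_{ji},\qquad y_{ij}+y_{ji}+x_{i,j+1}+x_{j,i+1},\qquad
y_{i,j+1}+y_{j,i+1}.
\]
Order the variables as follows: $x_{ij}$ with $i<j$, then $x_{ij}$ with
$i\ge j$, and then $y_{ij}$ according to $j-i=0,1,-1,2,-2,\dots$. Match
the first group with $\tau$, and the second group with the first component
of $\beta_E$. Match $y_{ij}$ with the $(i,j)$ entry of the second
component if $j\le i$, and with the $(i,j-1)$ entry of the third component
if $j>i$. Then $(\tau,\beta_E)$ is triangular. Its diagonal has the entry
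$2$ at the $3m$ variables $x_{ii},y_{ii},y_{i,i+1}$, and $1$ elsewhere. So
the sequence is exact and $p(E)=8^m$.

For $Q=hEg$ we have
\[
\alpha_Q(S)=h\,\alpha_E(gSg^\top)\,g^{-\top},\qquad
\beta_Q(hXg^{-\top})=h\,\beta_E(X)\,h^\top .
\]
The maps $S\mapsto gSg^\top$, $X\mapsto hXg^{-\top}$ and
$M\mapsto hMh^\top$ have the determinants $(\det g)^m$,
$(\det h)^{2(m+1)}(\det g)^{-2m}$ and $(\det h)^{3(m+1)}$. Dividing the
third by the first two, we get $p(Q)=|\det h|^{m+1}|\det g|^mp(E)$. Now
\eqref{jac} follows from Lemma \ref{Dprop}(a).

Since $\Phi$ is a submersion on $\cU$, it has a smooth local section
$M\mapsto Q(M)$ through each point of $\cU$. The map $(M,O)\mapsto Q(M)O$,
$O\in\rO(m+1)$, is a diffeomorphism onto an invariant open set, and in
these coordinates $p(Q)\,dQ=dM\,dO$. Partition $\cU$ into countably many
invariant Borel sets, each lying in such an open set. We obtain
\[
8^m\int f(\Phi(Q))D(Q)\,dQ=\vol\rO(m+1)\int_\cP\nu(M)f(M)\,dM,
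\]
where $\nu(M)$ is the number of orbits in $\Phi^{-1}(M)\cap\cU$.

For almost every $M\in\cP$ the polynomial $\det M(t,1)$ is square free of
degree $2m$. Then $\Phi^{-1}(M)\subset\cU$. Indeed, $\det M(x)$ is the sum
of the squares of the maximal minors of $Q(x)$, so a common zero of these
minors would be a double root. Also, every polynomial solution of
$Q(t)Q(t)^\top=M(t,1)$ has degree at most one, as the diagonal entries
show. Theorem \ref{HS} yields $\nu(M)=2^{m-1}$, and \eqref{volO} gives the
value of $\kappa_m$.
\end{proof}

\subsection{The unitary average of the hyperdeterminant}
Call a complex random matrix \emph{bi-invariant} if its distribution is
unchanged under multiplication by fixed unitary matrices on either side.
For a unit vector $v\in\C^k$ let $s(v)=(1-|v^\top v|^2)^{1/2}$. This is
the distance from $\bar v$ to the line $\C v$.

\begin{lemma}\label{half}
If $v$ is uniform on the unit sphere of $\C^k$, $k\ge2$, then
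$\E s(v)^{k-1}=1/2$.
\end{lemma}

\begin{proof}
Let $v=z/\|z\|$ with a Gaussian $z$, and let $W$ be the Gram matrix of
$\Re z$ and $\Im z$. Then $\|z\|^2s(v)=2(\det W)^{1/2}$, and $\|z\|$ is
independent of $v$. Taking the moments of order $k-1$, we get
\[
\frac{\Gamma(2k-1)}{\Gamma(k)}\E s(v)^{k-1}
=2^{k-1}\frac{\Gamma_2(k-1/2)}{\Gamma_2(k/2)}
=\frac{\Gamma(2k-2)}{\Gamma(k-1)}.
\]
The last equality follows from the duplication formula for $\Gamma$.
\end{proof}

\begin{theorem}\label{avg}
Let $Z\in\C^{m\times(m+1)}$ be a bi-invariant random matrix of rank $m$.
Then
\[
\E D(Z,\bar Z)=2^{-m}\E\Psi(ZZ^*).
\]
\end{theorem}

\begin{proof}
We use induction from $m-2$ to $m$. For $m=0$ both sides equal $1$. For
$m=1$ we have $D(Z,\bar Z)=\|Z\|^2s(Z^\top/\|Z\|)$, and Lemma \ref{half}
applies.

Let $m\ge2$. After conditioning on the singular values we may assume that
$Z=U[0\ \,\Sigma]V^*$, where $\Sigma$ is a fixed invertible matrix and
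$U,V$ are independent Haar unitary matrices. To each unit vector $v$ with
$s(v)>0$ assign, in a measurable way, a unitary matrix $R(v)$ with the
following columns. The first is $v$. The second, $u$, is the normalized
component of $\bar v$ orthogonal to $v$. The others form a \emph{real}
orthonormal basis of $\{v,\bar v\}^\perp$.

Let $v$ be the first column of $V$. Then $V=R(v)\diag(1,V')$, where $V'$
is Haar distributed and independent of $v$. So $ZR(v)=[0\ \,Z_0]$, where
$Z_0=U\Sigma V'^*$ is bi-invariant and independent of $v$. Write the first
column of $Z_0$ as $Zu=qe$, with $q>0$ and $\|e\|=1$. Then
\[
Z=R(e)\,[0\ \,T]\,R(v)^*,\qquad
T=R(e)^*Z_0=\begin{bmatrix}q&*\\0&X\end{bmatrix}.
\]
The vectors $v,e$ are uniform on their spheres, and $v,e,T$ are
independent. For the independence of $e$ and $T$, note that the unitary
factor in the QR decomposition of $Z_0$ is Haar distributed and
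independent of the triangular factor, and split it as we split $V$.
Moreover, $X$ is bi-invariant conditionally on $q$. Let $Z'$ be $X$ with
its first row deleted. We claim that almost surely
\begin{equation}\label{twostep}
D(Z,\bar Z)=s(v)^ms(e)^{m-1}q^{2m}|\det X|^2D(Z',\bar Z').
\end{equation}

We have $Zv=0$, $\bar Zv=\overline{Z\bar v}=s(v)q\bar e$, and
$\det(ZZ^*)^{1/2}=q|\det X|$. By Lemma \ref{Dprop}(c),
\[
D(Z,\bar Z)=(s(v)q)^m\,q\,|\det X|\,D(A',B'),
\]
where $A',B':\C^{m+1}/\C v\to\C^m/\C\bar e$ are induced by $Z,\bar Z$.
Apply the same lemma to the pair $(B',A')$. The map $B'$ is onto, and its
kernel is spanned by the class of $u$, which has norm one. The image of
this class under $A'$ is the class of $qe$, which has norm $qs(e)$. The
complex conjugate of $B'$ is the map $\C^{m+1}/\C\bar v\to\C^m/\C e$
induced by $Z$. Its matrix in suitable orthonormal bases is $[0\ \,X]$, so
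$\det(B'B'^*)^{1/2}=|\det X|$. Finally, the maps
$\C^{m+1}/\spn(v,\bar v)\to\C^m/\spn(e,\bar e)$ induced by $Z,\bar Z$ have
the matrices $Z',\bar Z'$ in the chosen real bases. Hence
\[
D(A',B')=D(B',A')=(qs(e))^{m-1}|\det X|\,D(Z',\bar Z'),
\]
which proves \eqref{twostep}.

By Lemma \ref{half}, each of the first two factors in \eqref{twostep} has
mean $1/2$. Condition on $q$ and on the singular values of $X$. Then $Z'$
is bi-invariant, and the induction hypothesis allows us to replace
$D(Z',\bar Z')$ by $2^{2-m}\Psi(Z'Z'^*)$. Let $\tilde X$ be obtained from
$X$ by moving its first row to the bottom. Then
$|\det X|^2\Psi(Z'Z'^*)=\Psi(\tilde X\tilde X^*)$, and
$\tilde X\tilde X^*$ has the same conditional distribution as $X^*X$.
Therefore
\[
\E D(Z,\bar Z)=2^{-m}\E\big[q^{2m}\Psi(X^*X)\big].
\]
The leading principal minor of order $j$ of $T^*T$ is $q^2$ times the one
of order $j-1$ of $X^*X$. So $q^{2m}\Psi(X^*X)=\Psi(T^*T)$. It remains to
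note that $T^*T=Z_0^*Z_0$ has the same distribution as $ZZ^*$.
\end{proof}

Let $Q\in\R^{2m\times(m+1)}$ and $Z=Q_1+\bi Q_2$. By Lemma \ref{Dprop}(a),
\begin{equation}\label{realcomplex}
D(Q)=2^{-m(m+1)/2}D(Z,\bar Z).
\end{equation}
Hence, by Theorem \ref{avg}, \eqref{cw}, \eqref{cwpsi} and the duplication
formula, the mean of $D(Q)$ for a Gaussian $Q$ is
\begin{equation}\label{dm}
d_m=2^{-m(m+3)/2}\prod_{j=1}^m\frac{(2j)!}{j!}
=\frac{\gamma(2m+1)}{\gamma(m)\,\gamma(m+1)}.
\end{equation}

\section{The volume of the unit ball of $\|\cdot\|_\sigma$}\label{sec:tensor}

\begin{theorem}\label{thmB}
Formulas \eqref{volB} and \eqref{mom} hold for all $m,n\ge1$.
\end{theorem}

\begin{proof}
Both formulas are symmetric in $m$ and $n$, so we may assume that
$n\ge m$. Let $\mu$ be the left-hand side of \eqref{mom}, and put
\[
N=m+n+1,\qquad a=\frac{m+2n+1}2,\qquad b=\frac{2m+n+1}2 .
\]
Identify $\cT$ with $F=\begin{bmatrix}F_1\\F_2\end{bmatrix}\in\R^{2m\times n}$.
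For $A\in\rS_m$ with $A\succ0$ we have $(A,0,A)-\Phi(F)\in\cP$ if and only
if $(A^{-1/2}F_1,A^{-1/2}F_2)\in\cB_{m,n}$. For $\ell\in\{0,1\}$ and
$M\in\rS_m^3$ define
\[
v_\ell(M)=\int_{\{F:\,M-\Phi(F)\in\cP\}}
\big(\tr(M_1+M_3)-\|F\|_F^2\big)^\ell\,dF .
\]
We compute
\[
I_\ell=\int_{A\in\rS_m,\,A\succ0}v_\ell(A,0,A)\,e^{-\tr A}dA
\]
in two ways. The case $\ell=0$ gives the volume, and $\ell=1$ gives $\mu$.

The mean of $F_1F_1^\top+F_2F_2^\top$ over $\cB_{m,n}$ is $(\mu/m)I_m$, by
orthogonal invariance. The substitution $F_i\mapsto A^{1/2}F_i$ therefore
gives
\[
v_\ell(A,0,A)=(\det A)^n\big((2-\mu/m)\tr A\big)^\ell\vol\cB_{m,n},
\]
and so
\begin{equation}\label{first}
I_\ell=\Gamma_m(a)\,\big(a(2m-\mu)\big)^\ell\vol\cB_{m,n}.
\end{equation}

For the second computation let $U=[Q\ \,F]\in\R^{2m\times N}$, where $Q$
has $m+1$ columns. Then $\Phi(U)=\Phi(Q)+\Phi(F)$. By Theorem \ref{push},
for measurable $f\ge0$,
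\[
\kappa_m\int f(M)v_\ell(M)\,dM=\int f(\Phi(U))D(Q)\|Q\|_F^{2\ell}\,dU .
\]
Apply \eqref{polar} to the right-hand side, and write
\[
W=UU^\top=\begin{bmatrix}M_1&M_2/2-S\\M_2/2+S&M_3\end{bmatrix},
\qquad S\in\rA_m .
\]
Then $\Phi(U)=M$ and $dW=2^{-m}dM\,dS$. Let $V_0$ be the upper left
$2m\times(m+1)$ block of a Haar distributed matrix in $\rO(N)$, and put
\[
\varphi_\ell(W)=\E\big[D(W^{1/2}V_0)\,\|W^{1/2}V_0\|_F^{2\ell}\big].
\]
Since $f$ is arbitrary, for almost every $M$
\begin{equation}\label{fibre}
\kappa_mv_\ell(M)=\frac{\pi^{mN}}{2^m\Gamma_{2m}(N/2)}
\int_{\{S:\,W\succ0\}}(\det W)^{(n-m)/2}\varphi_\ell(W)\,dS .
\end{equation}
Both sides are continuous at $M=(A,0,A)$, $A\succ0$, by dominated
convergence. Indeed, near this point the domains of integration are
uniformly bounded, and the integrands are bounded and continuous because
$n\ge m$. The indicator functions of the domains converge outside the null
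sets $\{F:\,\|(A^{-1/2}F_1,A^{-1/2}F_2)\|_\sigma=1\}$ and
$\{S:\,\det W=0\}$. So \eqref{fibre} holds at $M=(A,0,A)$.

At this point $W$ is the real form of $H=A+\bi S\in\rH_m$. Thus
$\det W=(\det H)^2$ and $dA\,dS=dH$, and we obtain
\begin{equation}\label{second}
\kappa_mI_\ell=\frac{\pi^{mN}}{2^m\Gamma_{2m}(N/2)}
\int_{H\succ0}(\det H)^{n-m}e^{-\tr H}\varphi_\ell(W)\,dH .
\end{equation}

We next replace $V_0$ by a Gaussian matrix. A Gaussian matrix in
$\R^{N\times(m+1)}$ has a polar decomposition $VR$ with independent
factors, where $V$ is a uniformly distributed isometry and $R\succ0$. So
its first $2m$ rows form a Gaussian matrix $G_0=V_0R$. By Subsection
\ref{subsec:wish}, and since $b=(N+m)/2$,
\[
\E(\det R)^m=\frac{\Gamma_{m+1}(b)}{\Gamma_{m+1}(N/2)},\qquad
\E\big[(\det R)^mR^2\big]=b\,\E(\det R)^m\,I_{m+1}.
\]
As $D(QR)=(\det R)^mD(Q)$ and $\|QR\|_F^2=\tr Q^\top QR^2$, it follows that
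\begin{equation}\label{gauss}
\varphi_\ell(W)=\frac{\Gamma_{m+1}(N/2)}{b^\ell\,\Gamma_{m+1}(b)}
\E\big[D(W^{1/2}G_0)\,\|W^{1/2}G_0\|_F^{2\ell}\big].
\end{equation}

The complex matrix that corresponds to $W^{1/2}G_0$ is $Z=H^{1/2}G$, where
$G\in\C^{m\times(m+1)}$ is Gaussian. If $H$ is independent of $G$ and has
a density proportional to $(\det H)^{n-m}e^{-\tr H}$, then $Z$ is
bi-invariant. Apply \eqref{realcomplex}, and Theorem \ref{avg}
conditionally on the singular values of $Z$. It follows that, under the
integral in \eqref{second}, the expectation in \eqref{gauss} can be
replaced by
\[
2^{-m(m+3)/2}\E\big[\Psi(ZZ^*)(\tr ZZ^*)^\ell\big].
\]
Write $H=LL^*$ and $GG^*=TT^*$, where $L,T$ are lower triangular with
positive diagonals. For a fixed $H$ the matrix $Z$ is distributed as $LG$,
and $\Psi(LTT^*L^*)=\Psi(H)\Psi(GG^*)$. So \eqref{cwpsi} and \eqref{dm}
yield
\begin{equation}\label{third}
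\kappa_mI_\ell=\frac{\pi^{mN+m(m-1)/2}}{2^m\Gamma_{2m}(N/2)}\,
\frac{\Gamma_{m+1}(N/2)}{\Gamma_{m+1}(b)}\,d_m
\Big(\frac cb\Big)^\ell\prod_{j=1}^m\Gamma(n-m+2j).
\end{equation}
Here $c$ is the mean of $\tr L^*LTT^*$ when $L$ and $T$ are independent
and distributed as in \eqref{tilt}, with $p=m$ and with $k=n$ and $k=m+1$
respectively. The means of $L^*L$ and $TT^*$ are diagonal, and their $j$th
diagonal entries are $(n+m+2-2j)+(m-j)$ and $(2m+3-2j)+(j-1)$. Hence
\[
c=\sum_{j=1}^m(n+2m+2-3j)(2m+2-j)=\frac{m(m+1)(2m+3n+1)}2 .
\]

Compare the values of $I_1/I_0$ given by \eqref{first} and \eqref{third}.
We get
\[
\mu=2m-\frac c{ab}
=2m-\frac{2m(m+1)(2m+3n+1)}{(m+2n+1)(2m+n+1)},
\]
which is \eqref{mom}. Now let $\ell=0$. The duplication formula gives
\[
\Gamma_{2m}(N/2)=\pi^{m^2}2^{-mn}\prod_{j=1}^m\Gamma(n-m+2j).
\]
So \eqref{first} and \eqref{third} imply that
\[
\vol\cB_{m,n}=\frac{(2\pi)^{mn}\pi^{m(m+1)/2}\,d_m}{2^m\kappa_m\,\Gamma_m(a)}\,
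\frac{\Gamma_{m+1}(N/2)}{\Gamma_{m+1}(b)}.
\]
By \eqref{multigamma},
\[
\Gamma_m(a)=\pi^{m(m-1)/4}\,\frac{\gamma(m+2n+1)}{\gamma(2n+1)},\qquad
\frac{\Gamma_{m+1}(N/2)}{\Gamma_{m+1}(b)}
=\frac{\gamma(m+n+1)\,\gamma(m+n)}{\gamma(n)\,\gamma(2m+n+1)}.
\]
Insert these expressions and the values of $\kappa_m$ and $d_m$ to obtain
\eqref{volB}.
\end{proof}

The proof treats $m$ and $n$ differently, so the symmetry of the two
answers is a check on the computation. Another check is the case $m=1$.
There \eqref{volB} reduces to $(2\pi)^n/(n+1)!$, the known volume of the
set of real $2\times n$ contractions.

\section{Applications}\label{sec:appl}
\subsection{Volume ratio and isotropic constant}
The volume ratio of a convex body in $\R^d$ is the $d$th root of the ratio
of its volume to the largest volume of an inscribed ellipsoid. The group
$\rO(2)\times\rO(m)\times\rO(n)$ preserves $\cB_{m,n}$ and acts
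irreducibly. Hence the largest inscribed ellipsoid is a Euclidean ball.
Its radius is $1$, because $\|\cT\|_\sigma\le\|\cT\|_F$ with equality for
rank one tensors. For the same reason the covariance matrix of $\cB_{m,n}$
is scalar. So by \eqref{mom} the isotropic constant $L_{m,n}$ of
$\cB_{m,n}$ is given by
\[
L_{m,n}^2=\frac{2(m+n)}{(2m+n+1)(m+2n+1)}\,(\vol\cB_{m,n})^{-1/(mn)}.
\]

\begin{lemma}\label{lower}
The matrix $K$ in \eqref{model} satisfies
$1\ge\E J(K)\ge e^{-O(\sqrt n\log n)}$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Each factor in Lemma \ref{EJ} is at least $\Pr(\xi=n)\ge1/(2n+1)$. Use
this bound when $k+1\le\sqrt n$. For the other $k$, Chebyshev's inequality
gives
\[
\Pr(|\xi-n|\le k)\ge1-\frac n{2(k+1)^2}\ge e^{-n/(k+1)^2},
\]
and $\sum_{k+1>\sqrt n}n/(k+1)^2=O(\sqrt n)$.
\end{proof}

\begin{corollary}\label{asym}
One has
\[
\lim_{n\to\infty}\sqrt n\,(\vol\cR_n)^{1/(2n^2)}
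=\lim_{n\to\infty}\sqrt n\,(\vol\cB_{n,n})^{1/(2n^2)}
=\frac{8\sqrt\pi\,e^{3/4}}{3^{9/4}}.
\]
Furthermore, as $n\to\infty$:
\begin{enumerate}[{\rm (a)}]
\item The radius of the operator norm ball that has the same volume as
$\cR_n$ tends to $16/3^{9/4}\approx1.351$.
\item The volume ratio of $\cB_{n,n}$ is asymptotic to
$8e^{1/4}3^{-9/4}\sqrt n$.
\item $L_{n,n}^2\to3^{5/2}/(16\pi e^{3/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Stirling's formula gives, with errors $O(k\log k)$,
\[
\log\prod_{j<k}j!\approx\frac{k^2}2\Big(\log k-\frac32\Big),\qquad
\log\gamma(k)\approx\frac{k^2}4\Big(\log\frac k2-\frac32\Big).
\]
Insert these in \eqref{hua}, \eqref{volR} and \eqref{volB}. By Lemmas
\ref{EJ} and \ref{lower}, the product of the binomial sums in \eqref{volR}
is $4^{n^2}e^{o(n^2)}$. For (b), use that the $d$th root of the volume of
the Euclidean unit ball in $\R^d$ is asymptotic to $\sqrt{2\pi e/d}$.
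\end{proof}

\subsection{The numerical radius of complex symmetric matrices}
Let $F_1,F_2\in\rS_m$. Then $r(F_1+\bi F_2)$ is the spectral norm of the
partially symmetric tensor with the slices $F_1,F_2$.

\begin{corollary}\label{sym}
The set $\{C\in\cR_m:\,C=C^\top\}$ has the volume
\[
V_m=\frac{2^m(2\pi)^{m(m+1)/2}}{\sqrt\pi}\,
\frac{\gamma(2m+1)\,\gamma(2m+3)}{\gamma(m)\,\gamma(3m+3)}
\]
in the space of complex symmetric matrices.
\end{corollary}

\begin{proof}
Write $M=(A+F_1,2F_2,A-F_1)$, so that $dM=2^{m(m+1)}dA\,dF_1\,dF_2$. At
$x=(\cos\frac\theta2,\sin\frac\theta2)$ we have
$M(x)=A+\cos\theta\,F_1+\sin\theta\,F_2$. So for $A\succ0$ the condition
$M\in\cP$ means that $r(A^{-1/2}(F_1+\bi F_2)A^{-1/2})\le1$. Hence
\begin{align*}
\int_\cP e^{-\tr(M_1+M_3)}dM
&=2^{m(m+1)}V_m\int_{A\succ0}(\det A)^{m+1}e^{-2\tr A}dA\\
&=2^{-m(m+1)/2}\,\Gamma_m\big(3(m+1)/2\big)\,V_m .
\end{align*}
By Theorem \ref{push} and \eqref{dm}, the left-hand side is
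$\pi^{m(m+1)}d_m/\kappa_m$. Now apply \eqref{multigamma}.
\end{proof}

\subsection{The operator norm of a typical matrix in $\cR_n$}
We use two results on random unitary matrices. Say that a sequence of
random hermitian matrices \emph{converges strongly} to a compactly
supported measure $\mu$ if, almost surely, their empirical spectral
distributions converge to $\mu$ and their spectra eventually lie in any
given neighborhood of the support of $\mu$.

\begin{enumerate}[{\rm (i)}]
\item (Collins-Male \cite[Theorem 1.4, Corollary 2.2]{CM14}.) Suppose that
$A_n\succeq0$ and $B_n\succeq0$ converge strongly to $\mu$ and $\mu'$, and
that $U_n$ is a Haar unitary matrix independent of $(A_n,B_n)$. Then
$A_n^{1/2}U_nB_nU_n^*A_n^{1/2}$ converges strongly to the free
multiplicative convolution $\mu\boxtimes\mu'$. (Condition on $(A_n,B_n)$
to reduce to deterministic sequences.)
\item (Concentration \cite[Theorem 5.17]{Mec19}.) There is an absolute
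constant $c>0$ with the following property. If $f$ is $1$-Lipschitz on
$\rU(n)\times\rU(3n)$ with respect to the Frobenius norm, then
$\Pr(|f-\E f|>\varepsilon)\le2e^{-cn\varepsilon^2}$ for the Haar measure.
\end{enumerate}

We also use Voiculescu's $S$-transform \cite[Lecture 18]{NS06}. Let
$\psi(w)=\sum_{k\ge1}m_kw^k$ be the moment series of $\mu$, and let $\chi$
be its inverse near $0$. Then $S_\mu(z)=(1+z)\chi(z)/z$, and
$S_{\mu\boxtimes\mu'}=S_\mu S_{\mu'}$.

\begin{theorem}\label{typical}
Let $C$ be distributed uniformly in $\cR_n$, and let
$\eta=\sqrt2(1+\sqrt3)/3^{3/4}$. For each $\varepsilon>0$ there is
$\delta>0$ such that
$\Pr\big(\big|\|C\|-\eta\big|>\varepsilon\big)\le e^{-\delta n}$ for all
large $n$. In particular, \eqref{ratio} holds.
\end{theorem}

\begin{proof}
As $J\le1$, Lemmas \ref{density} and \ref{lower} give, for every Borel
set $\mathcal E$,
\[
\Pr(C\in\mathcal E)\le\frac{\Pr(\widehat C\in\mathcal E)}{\E J(K)}
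\le e^{O(\sqrt n\log n)}\Pr(\widehat C\in\mathcal E).
\]
So it suffices to prove the estimate for $\widehat C$.

In the notation of \eqref{model} put $X_1=GA^{-1/2}$ and $X_2=YA^{-1/2}$.
The matrix $\begin{bmatrix}X_1\\X_2\end{bmatrix}$ is distributed as the
first $n$ columns of a Haar matrix $V\in\rU(3n)$. Let $\Pi=X_1^*X_1$. Then
$P^{1/2}A^{-1/2}=U_1\Pi^{1/2}$ and $X_2=U_2(I-\Pi)^{1/2}$ with unitary
$U_1,U_2$. Multiplying $Y$ on the left by an independent Haar unitary
matrix changes neither the joint distribution of $G,Y$ nor the matrices
$A,\Pi$. Hence $\widehat C$ is distributed as
\[
2\,\Pi^{1/2}U(I-\Pi)^{1/2},
\]
where $U\in\rU(n)$ is Haar distributed and independent of $V$. The norm of
this matrix is $2\|X_1UX_2^*\|$, a Lipschitz function of $(U,V)$ with an
absolute Lipschitz constant. It is bounded by $2$. By (ii), it is enough
to show that it converges to $\eta$ almost surely.

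The matrices $\Pi$ and $I-\Pi$ are the upper left $n\times n$ blocks of
uniformly distributed orthogonal projections in $\C^{3n}$ of ranks $2n$
and $n$. By (i), both converge strongly after they are padded with zeros
to order $3n$. Thus the spectral distribution of $\Pi$ converges. The
first matrix shows that the eigenvalues of $\Pi$ away from the limiting
support can accumulate only at $0$, and the second shows that they can
accumulate only at $1$. So $\Pi$ and $I-\Pi$ converge strongly.

A projection of normalized trace $\beta$ has the $S$-transform
$(1+z)/(\beta+z)$. For the product of two free projections of traces $1/3$
and $\beta$ we get $\chi(z)=z(1+z)/((1/3+z)(\beta+z))$. Removing the
padding multiplies $\psi$ by $3$, which replaces $z$ by $z/3$ in $\chi$.
The resulting $S$-transform is $(3+z)/(3\beta+z)$. Here $\beta=2/3$ for
$\Pi$, and $\beta=1/3$ for $I-\Pi$. By (i) again,
$\Pi^{1/2}U(I-\Pi)U^*\Pi^{1/2}$ converges strongly to the measure with
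\[
\chi(z)=\frac{z(3+z)^2}{(1+z)^2(2+z)},\qquad
\frac{\chi'(z)}{\chi(z)}=\frac{2(3-z^2)}{z(1+z)(2+z)(3+z)}.
\]
So $\chi'>0$ on $[0,\sqrt3)$ and $\chi'(\sqrt3)=0$. The moment series of
this measure therefore continues analytically along $[0,\chi(\sqrt3))$,
and its derivative is unbounded at the right end. By Pringsheim's theorem
its radius of convergence is $\chi(\sqrt3)=3\sqrt3/(2+\sqrt3)$. The
reciprocal of this number is the largest point of the support. Hence,
almost surely,
\[
\|2\,\Pi^{1/2}U(I-\Pi)^{1/2}\|^2\longrightarrow
\frac{4(2+\sqrt3)}{3\sqrt3}=\eta^2 .
\]
Finally, $\Pr(r(C)\le t)=t^{2n^2}$ for $0\le t\le1$. So $r(C)\to1$ in
probability, and \eqref{ratio} follows.
\end{proof}

Our method does not give the volumes of the dual balls, those of the dual
norm of $r(\cdot)$ and of the nuclear norm on
$\R^2\otimes\R^m\otimes\R^n$. We do not know whether they have product
formulas.

\end{document}
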